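# Graph Transformers Compute All Laplacian Eigenvectors in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the depth that a linear Transformer needs to diagonalize a graph Laplacian. For a graph with $n$ vertices, $O(\log(n/\epsilon))$ single-head layers and $O(n)$ working features produce all eigenvalues and eigenvectors, in sorted order, with backward error $\epsilon$. No spectral gap is assumed, the weights have bounded norm, and $O(\log(n/\epsilon))$ bits of precision suffice. We prove an unconditional matching lower bound that holds at every width. The construction is a new eigensolver for Hermitian matrices. It consists of logarithmically many matrix products and sums, and uses no division, comparison, orthogonalization or recursion. At inverse-polynomial accuracy, it gives a stable algorithm for the full eigendecomposition in parallel time $O(\log^2 n)$ with nearly matrix multiplication work, as conjectured by Ben-Or and Eldar.

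## 1 Introduction

Laplacian eigenvectors are a standard positional encoding for graph Transformers (Dwivedi & Bresson, 2020; Kreuzer et al., 2021). They are normally supplied by an external solver. To know how much this encoding adds to the network, we need to know what it would cost the network to compute the eigenvectors itself.

Cheng, Carin & Sra (2025) studied this question for the linear Transformer. Their Lemma 4 inverts the Laplacian in depth logarithmic in its condition number, using $O(n)$ features per vertex. Their construction for eigenvectors is much deeper. It runs subspace iteration, at $k+1$ layers per iteration for $k$ eigenvectors, and the number of iterations depends on the spectral gaps. On the path graph, the two largest eigenvalues have ratio $1-\Theta(n^{-2})$, so order $n^2$ iterations are needed.

We show that the whole eigendecomposition can be computed in logarithmic depth with $O(n)$ working features. At this width a layer performs only a constant number of $n\times n$ matrix products. We therefore need an eigensolver made of logarithmically many products, and none of the algorithms reviewed in Section 1.2 has this form.

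The main idea is to replace each eigenvalue by its rank. From the input we compute a matrix with the same eigenvectors and with eigenvalues close to $1,2,\dots,n$. This spectrum is known in advance, so fixed weights can then send the $a$-th eigenvector to the $a$-th feature, for all $a$ at once.

### 1.1 Summary of Contributions

1. Theorem 1 constructs a linear Transformer of **depth $O(\log(n/\epsilon))$ that computes the complete, sorted eigendecomposition** of any graph Laplacian.
2. Theorem 7 shows that **depth $\Omega(\log(n/\epsilon))$ is necessary**, whatever the width, weights and random features. Depth $\Omega(\log n)$ is needed even at a fixed accuracy and a fixed success probability. The bound also holds for every architecture with $O(1)$-Lipschitz layers.
3. Corollary 8 transfers the construction to softmax attention.
4. Corollary 9 gives a **stable, work-efficient parallel eigensolver** for all Hermitian matrices, and proves the conjecture of Ben-Or & Eldar (2018).

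| Method | Sequential rounds | $n\times n$ products per round | Other operations |
|---|---|---|---|
| Subspace iteration (Cheng et al.) | polynomial in $n$ and the inverse gaps | $O(1)$ | normalization |
| Spectral bisection | order $\log^2 n$ | $O(1)$ | QR, branching |
| Ben-Or & Eldar | $O(\log n)$ | order $n\log n$ | division, comparison |
| **Theorem 1** | $O(\log n)$ | $O(1)$ | none |
| **Theorem 7** | $\Omega(\log n)$ | unlimited | none |

Table 1: Computing all $n$ eigenvectors to inverse-polynomial accuracy. Sums and transposes are allowed in every row.

### 1.2 Related Work

**Transformers.** We use the architecture of Cheng et al. (2025). Wu et al. (2026) show that looped Transformers with layer normalization learn the power method. Bechler-Speicher et al. (2026) give depth lower bounds for converting adjacency tokens into spectral tokens, assuming $\mathsf{TC}^0\ne\mathsf L$. Our results concern the existence of weights, and we do not analyze training.

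**Eigensolvers.** Spectral bisection diagonalizes a matrix in nearly matrix multiplication time (Demmel et al., 2007; Banks et al., 2023). For Hermitian matrices it needs only logarithmic precision (Shah, 2024). It has logarithmically many levels of recursion, and each level evaluates a matrix sign function by logarithmically many sequential products. Our improvement concerns depth, and we claim no new bound on sequential running time.

The closest work is that of Ben-Or & Eldar (2018). They adapt quantum phase estimation (Kitaev, 1995) to sample *one* eigenvector with $O(\log n)$ products, and run order $n\log n$ copies to collect all of them. They conjecture that the full decomposition can be found stably at the cost of one sample, up to a logarithmic factor. Their Section 1.4 also reviews algorithms of Bini and Pan and of Reif, which have small arithmetic depth and work but use $\Omega(n)$-bit numbers.

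**Techniques.** Repeated squaring of $e^{\mathrm iA}$, and the filters built from it, come from phase estimation. We also use the doubling schemes of Smith (1968) and Keller-Gehrig (1985), and the Newton–Schulz iteration (see Higham, 2008). The new ingredient is the computation of ranks in Section 3.3.

Our lower bound starts from the sign change of an eigenvector around a degeneracy (Herzberg & Longuet-Higgins, 1963). We make it quantitative by counting crossings in random directions, in the spirit of Kane (2011).

## 2 Preliminaries and Notation

### 2.1 Graphs

A weighted graph with $n\ge2$ vertices and $d\le n^2$ edges has an incidence matrix $B\in\mathbb R^{n\times d}$. The column of an edge of resistance $r$ has entries $\pm r^{-1/2}$ at its endpoints. The Laplacian is $\mathcal L=BB^\top$. We write $\|\cdot\|$ for the operator norm, and scale the resistances so that $\|\mathcal L\|\le1$.

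An **$\epsilon$-diagonalization** of a Hermitian matrix $H$ is a square matrix $\hat V$ and a real diagonal matrix $\hat\Lambda$ with

$$\|\hat V^*\hat V-I\|\le\epsilon,\qquad \|H-\hat V\hat\Lambda\hat V^*\|\le\epsilon .$$

For real $H$ we require $\hat V$ to be real. Implied constants are absolute unless stated otherwise.

### 2.2 Linear Transformer

The state $Z_l\in\mathbb R^{h\times n}$ has one column per vertex. It evolves by

$$Z_{l+1}=Z_l+W_l^VZ_lZ_l^\top (W_l^Q)^\top W_l^KZ_l+W_l^RZ_l .\tag{1}$$

Each vertex $j$ draws two independent numbers $\xi_j,\zeta_j$ uniformly from $[-1,1]$. The input is

$$Z_0^\top=\big[\,B,\ \ I,\ \ \operatorname{diag}(\xi),\ \ \zeta/\sqrt n,\ \ 0\,\big].\tag{2}$$

An identity block is also part of the input in Lemma 4 of Cheng et al. The random numbers serve to choose signs, and to choose bases in repeated eigenspaces. The output $\hat V$ is a designated $n\times n$ block of $Z_L^\top$, and $\hat\Lambda$ is the diagonal of a second block.

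## 3 Transformers can diagonalize the Laplacian in logarithmic depth

**Theorem 1 (Full eigendecomposition).** *For all $n$, $d$ and $0<\epsilon\le1/2$, there is a Transformer (1) with*

$$L=O(\log(n/\epsilon)),\qquad h=d+O(n),$$

*and weight matrices of norm $O(1)$, such that the following holds. For every graph with $n$ vertices, $d$ edges and $\|\mathcal L\|\le1$, with probability at least $1-\epsilon$, the output is an $\epsilon$-diagonalization of $\mathcal L$ and the diagonal of $\hat\Lambda$ is increasing. This remains true when the input, the weights and every layer's output are rounded to $O(\log(n/\epsilon))$ bits.*

**Discussion.** Suppose that the $a$-th eigenvalue is at distance $\delta$ from the others. By the Davis–Kahan theorem, the $a$-th column of $\hat V$ is then within $O(\epsilon/\delta)$ of the corresponding eigenvector, up to sign. So gaps enter the depth only through their logarithms, even when individual eigenvectors are wanted.

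The construction reads $B$ only through $BB^\top$. It is therefore invariant to the order and orientation of the edges, and it also computes the principal components of a general data matrix.

The rest of this section states the steps of the construction. All proofs are in Appendix A.

### 3.1 Additional Setup

A **program** has $O(1)$ registers, each holding a complex matrix with $O(n)$ rows and columns. It is a fixed sequence of steps. A step overwrites a register with $XY$, $X+Y$ or $X^*$, where $X$ and $Y$ are registers, or with a fixed matrix of norm at most $2$. A run is **bounded** if all its values, including the inputs, have norm $O(1)$.

Fix $0<\gamma\le1/n$. A map on a given set of inputs is **cheap** if, for every $0<\eta\le\gamma$, one program with $O(\log(1/\eta))$ steps approximates it within $\eta$ on all these inputs, with bounded runs. For example, if $c\le\gamma^{-O(1)}$ is positive, repeated doubling shows that $X\mapsto cX$ is cheap on the inputs for which $X$ and $cX$ have norm $O(1)$.

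**Lemma 2 (Simulation and stability).**

*(a) Given an identity block, the Transformer (1) simulates a program with $O(1)$ layers per step, $O(n)$ features and weights of norm $O(1)$. One further layer computes $BB^\top$ from $B$.*

*(b) Suppose all values in a run of $t$ steps have norm at most $M$, where $M\ge1$. Perturb the inputs and the result of each step by at most $\tau\le(2M+2)^{-t}$. Then every value changes by at most $(2M+2)^t\tau$.*

*(c) A composition of $O(1)$ cheap maps is cheap.*

In Sections 3.2–3.4, the input is a Hermitian matrix $A$ and a vector $g$, both of norm at most $1$. We assume that the eigenvalues $\lambda_1<\dots<\lambda_n$ and unit eigenvectors $v_1,\dots,v_n$ of $A$ satisfy

$$\lambda_{a+1}-\lambda_a\ge\gamma,\qquad v_a^*g\ge\gamma\qquad\text{for all }a.\tag{3}$$

The second condition fixes the phase of $v_a$. In the proof of Theorem 1, the random inputs will ensure (3). We write

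$$x_{ab}=\lambda_a-\lambda_b,\qquad [X]_{ab}=v_a^*Xv_b,\qquad V=[v_1,\dots,v_n].$$

Every program below may read $A$ and $g$.

### 3.2 Giving Every Eigenvector the Same Weight

**Lemma 3 (Three primitives).** *The following maps are cheap:*

*(a) $X\mapsto e^{\mathrm iX}$, for Hermitian $X$ with $\|X\|\le2$;*

*(b) $X\mapsto\mathcal D(X):=\sum_a[X]_{aa}v_av_a^*$, for $\|X\|=O(1)$;*

*(c) $X\mapsto\mathcal N(X):=n^{-1/2}\sum_a v_av_a^*X/\|v_a^*X\|$, for $\|X\|\le1$ and $\min_a\|v_a^*X\|\ge\gamma$.*

**Discussion.** Parts (b) and (c) take the diagonal and normalize the rows of a matrix in the unknown eigenbasis. In particular, we can compute

$$u:=\mathcal N(g)=n^{-1/2}(v_1+\dots+v_n).$$

All entries $[uu^*]_{ab}$ equal $1/n$. Conjugation by $e^{\mathrm itA}$ multiplies entry $(a,b)$ by $e^{\mathrm itx_{ab}}$. We can thus evaluate a function on all $n^2$ eigenvalue differences at once.

### 3.3 Replacing Eigenvalues by Their Ranks

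The rank of $\lambda_a$ is

$$a=\frac{n+1}2+\frac12\sum_b\operatorname{sgn}(x_{ab}).\tag{4}$$

To use (4), we need the sign function to accuracy better than $1/n$ at every scale between $\gamma$ and $1$. We can afford only $O(1)$ products per dyadic scale. The next expansion meets both requirements.

Let $N$ be the power of two with $8n\le N<16n$, and let $T=\lceil\log_2(8N/\gamma)\rceil$. Set $c_1=3/4$, set $c_q=-1/(q^3-q)$ for odd $q\ge3$, and set $c_q=0$ for even $q$. Define

$$w_k(x)=\prod_{j=0}^{k-1}\cos^2(2^{j-1}x),\qquad p_N(x)=\sum_{q=0}^{N-1}c_q\sin(qx),\qquad \varphi(x)=\frac x2+\sum_{k=0}^{T-1}w_k(x)\,p_N(2^kx).$$

**Lemma 4 (Dyadic expansion of the sign function).** *If $x=0$ or $\gamma\le|x|\le2$, then*

$$\Big|\varphi(x)-\frac\pi2\operatorname{sgn}(x)\Big|\le4N^{-3/2}.$$

**Lemma 5 (Rank matrix).** *Let*

$$r_a=\frac{n+1}2+\frac1\pi\sum_b\varphi(x_{ab}),\qquad R=\sum_ar_av_av_a^*.$$

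*Then $|r_a-a|\le1/(4\sqrt N)$ for all $a$, and the map $(A,g)\mapsto R/N$ is cheap.*

**Discussion.** Three facts keep the cost of a scale constant.

1. The window $w_{k+1}$ comes from $w_k$ by two conjugations.
2. The polynomial $p_N(2^kx)$ has order $n$ terms, but they all fit in one Krylov matrix. That matrix passes to the next scale in $O(1)$ products.
3. We need only the row sums of the entrywise product of these two kernels. Since $w_k$ is even, these sums form the diagonal of an ordinary matrix product. One application of $\mathcal D$ extracts them for all scales together.

### 3.4 Extracting the Eigenvectors

**Lemma 6 (All eigenvectors at once).** *Under (3), the map $(A,g)\mapsto V$ is cheap.*

**Discussion.** We start with $n$ copies of $u$, and apply to copy $b$ a filter in $R$ that peaks at $b$ and vanishes at the other integers in $[1,n]$. These filters are translates of each other. They can therefore be applied simultaneously, with powers of $e^{2\pi\mathrm iR/N}$ acting on the left and fixed diagonal matrices acting on the right.

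## 4 Logarithmic depth is necessary

The next theorem applies to any random map from $B$ to a pair $(\hat V,\hat\Lambda)$, whatever computes it.

**Theorem 7 (Lower bound).** *There is a constant $c>0$ such that the following holds for all $n\ge3$ and $0<\epsilon\le10^{-8}$. There is a connected graph with $n$ vertices and fewer than $4n/3$ edges, with the following property. Suppose that a random map returns an $\epsilon$-diagonalization of $\mathcal L$ with probability at least $9/10$, for each choice of resistances with $\|\mathcal L\|\le1$.*

*(a) If its outputs are always polynomials of degree at most $D$ in the entries of $B$, where $D\ge1$, then*

$$D\ge c\max\{\sqrt n/\log n,\ \epsilon^{-1/4}\}.$$

*(b) If its outputs are always $\kappa$-Lipschitz in $B$ for the operator norm, where $\kappa\ge1$, then*

$$\kappa\ge c\max\{n,\ 1/\epsilon\}.$$

**Discussion.** An $L$-layer linear Transformer has degree at most $3^L$. This holds for any width, any weights, any number of heads, and any auxiliary inputs independent of the resistances. Part (a) thus gives $L=\Omega(\log(n/\epsilon))$. Together with Theorem 1, **the optimal depth is $\Theta(\log(n/\epsilon))$.**

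Part (b) gives the same depth bound for networks with softmax, MLPs or normalization, provided each layer is $O(1)$-Lipschitz on the states it reaches. Nonpolynomial layers with large Lipschitz constants are not covered.

The dependence on $n$ comes from the sign ambiguity of eigenvectors. As the resistances of a triangle move around a loop, one of its eigenvectors returns with the opposite sign. A continuous solver must therefore fail somewhere on the loop. With $\lfloor n/3\rfloor$ independent triangles, it can confine these failures to a set of small measure only by varying rapidly. The proof is in Appendix B.

## 5 Softmax attention and parallel circuits

**Corollary 8 (Softmax attention).** *Replace the linear attention in (1) by two softmax heads, and add one constant token and one constant input block. Then $O(\log(n/\epsilon))$ layers of width $d+O(n)$ still produce an $\epsilon$-diagonalization of $\mathcal L$ with probability at least $1-\epsilon$. The weights have norm $(n/\epsilon)^{O(1)}$.*

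Let $\omega$ be the exponent of matrix multiplication.

**Corollary 9 (Stable parallel diagonalization).** *Let $H$ be Hermitian with $\|H\|\le1$. An $\epsilon$-diagonalization of $H$ can be computed, with probability at least $1-\epsilon$, by $O(\log(n/\epsilon))$ products, sums and transposes of $n\times n$ matrices with $O(\log(n/\epsilon))$-bit entries. The algorithm uses $O(n\log(n/\epsilon))$ random bits.*

*For $\epsilon=n^{-O(1)}$ and every fixed $\omega'>\omega$, it has Boolean circuits of depth $O_{\omega'}(\log^2n)$ and size $O_{\omega'}(n^{\omega'})$.*

**Discussion.** The sampler of Ben-Or & Eldar spends order $\log n$ products on one eigenvector. Corollary 9 finds all eigenvectors within a constant factor of that cost, whereas their conjecture allowed a logarithmic factor. It also answers their question of whether $\tilde O(n)$ random bits suffice. Both corollaries are proved in Appendix C.

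## A Proofs for Section 3

### A.1 Programs

**Proof of Lemma 2.** (a) Split each register into real and imaginary parts, pad with zeros, and cut the parts into $n\times n$ blocks. One step becomes $O(1)$ steps on real blocks. Store these blocks side by side in $Y=Z^\top$, and let $E_j$ be the selection matrix for which $YE_j$ is block $X_j$. Transposing (1) gives

$$Y\leftarrow Y+Y(W^K)^\top W^QY^\top Y(W^V)^\top+Y(W^R)^\top .$$

For any four blocks, not necessarily distinct, the choice

$$(W^K)^\top W^Q=E_1E_2^\top,\qquad (W^V)^\top=E_3E_4^\top,\qquad (W^R)^\top=-E_4E_4^\top$$

overwrites $X_4$ with $X_1X_2^\top X_3$ and changes nothing else. Using the identity block, we obtain products and transposes. Taking $X_1=X_2=B$ and $X_3=I$ gives $BB^\top$.

The choice $W^V=0$ and $(W^R)^\top=(E_1F+E_2F'-E_4)E_4^\top$ overwrites $X_4$ with $X_1F+X_2F'$. This gives sums, differences and fixed matrices.

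(b) Put $e_s=(2M+2)^s\tau\le1$. If all errors are at most $e_s$ after $s$ steps, the next error is at most $2Me_s+e_s^2+\tau\le e_{s+1}$.

(c) It suffices to compose two maps. Approximate the outer map within $\eta/2$, using $t=O(\log(1/\eta))$ steps with values of norm at most $M=O(1)$. Approximate the inner map within $(2M+2)^{-t}\eta/2$. This number is at least $\eta^{O(1)}$, so the inner program also has $O(\log(1/\eta))$ steps. By (b), the combined run is bounded and has error at most $\eta$. ∎

By (c), we may treat the value of a cheap map as an exact input to the next stage. We do so $O(1)$ times in total.

### A.2 The Primitives

**Proof of Lemma 3.** (a) The matrix $Y=I+\mathrm i2^{-t}X$ is within $2\cdot4^{-t}$ of the unitary matrix $\exp(\mathrm i2^{-t}X)$. Hence its first $2^t$ powers have norm $O(1)$, and $\|Y^{2^t}-e^{\mathrm iX}\|=O(2^{-t})$. We compute $Y^{2^t}$ by $t$ squarings.

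(b) From now on, write $U_k=\exp(\mathrm i2^kA)$. Part (a) gives $U_0$, and $U_{k+1}=U_k^2$. For $k=0,\dots,t-1$, set

$$X\leftarrow\tfrac12(X+U_kXU_k^*).$$

These updates do not increase the norm. Together they multiply $[X]_{ab}$ by $2^{-t}\sum_{q=0}^{2^t-1}e^{\mathrm iqx_{ab}}$. This factor is $1$ if $a=b$. Otherwise $\gamma\le|x_{ab}|\le2$, and its modulus is at most

$$\frac{1}{2^t|\sin(x_{ab}/2)|}\le\frac{\pi}{2^t\gamma}.$$

The result is within $O(\sqrt n/(2^t\gamma))$ of $\mathcal D(X)$ in Frobenius norm. Since $\eta\le\gamma\le1/n$, it suffices to take $t=O(\log(1/\eta))$.

(c) Start with $M=\mathcal D(XX^*)$ and $Y=X/\sqrt n$, and repeat

$$(Y,M)\leftarrow\big(\tfrac12(3I-M)Y,\ \tfrac14M(3I-M)^2\big).$$

By induction, $M=\sum_a\sigma_a^2v_av_a^*$, and $v_a^*Y$ is the positive multiple of $v_a^*X$ with norm $\sigma_a/\sqrt n$. Initially $\sigma_a\in[\gamma,1]$. Each iteration applies the map $\sigma\mapsto\sigma(3-\sigma^2)/2$.

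This map preserves $[0,1]$, so the run is bounded. It multiplies $\sigma$ by at least $11/8$ when $\sigma\le1/2$, and it multiplies $1-\sigma$ by at most $5/8$ when $\sigma\ge1/2$. After $O(\log(1/\eta))$ iterations, every $\sigma_a$ is within $\eta$ of $1$. Then $\|Y-\mathcal N(X)\|_F\le\eta$. ∎

### A.3 The Rank Matrix

**Proof of Lemma 4.** The case $x=0$ is immediate. Consider the sawtooth function

$$s(x)=\sum_{q\ge1}\frac{\sin(qx)}q .$$

It satisfies $|s|\le\pi/2$ everywhere, and $s(x)=\frac\pi2\operatorname{sgn}(x)-\frac x2$ for $|x|<2\pi$. The product-to-sum formula gives

$$\cos^2(x/2)\,s(2x)=\sum_{j\ge1}\frac{\sin(2jx)}{2j}+\sum_{j\ge1}\frac{\sin((2j+1)x)+\sin((2j-1)x)}{4j}.$$

Here the coefficient of $\sin(qx)$ is $1/q$ for even $q$, is $1/4$ for $q=1$, and is $q/(q^2-1)$ for odd $q\ge3$. Therefore

$$p(x):=s(x)-\cos^2(x/2)\,s(2x)=\sum_{q\ge1}c_q\sin(qx).$$

Since $w_k(x)p(2^kx)=w_k(x)s(2^kx)-w_{k+1}(x)s(2^{k+1}x)$, telescoping yields

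$$\frac\pi2\operatorname{sgn}(x)=\frac x2+\sum_{k<T}w_k(x)p(2^kx)+w_T(x)s(2^Tx).\tag{5}$$

Put $y_k=2^k|x|$. The double-angle formula shows that

$$w_k(x)=\left(\frac{\sin(2^{k-1}x)}{2^k\sin(x/2)}\right)^2.\tag{6}$$

Hence $w_k(x)\le\min\{1,\pi^2/y_k^2\}$. As $y_T\ge8N$, the last term of (5) has modulus at most $1/(4N^2)$.

It remains to replace $p$ by $p_N$. We have $|\sin(qy)|\le(q|y|)^{1/2}$ and $|c_q|\le\frac98q^{-3}$. By convexity, the sum of $q^{-5/2}$ over odd $q>N$ is at most $\frac12\int_N^\infty t^{-5/2}dt=\frac13N^{-3/2}$. Thus

$$|p(y)-p_N(y)|\le\tfrac38|y|^{1/2}N^{-3/2}.$$

Summing separately over $y_k\le\pi$ and $y_k>\pi$ gives

$$\sum_k\min\{1,\pi^2/y_k^2\}\,y_k^{1/2}\le\frac{\sqrt\pi}{1-2^{-1/2}}+\frac{\sqrt\pi}{1-2^{-3/2}}<9 .$$

The total error is at most $\frac{27}8N^{-3/2}+\frac14N^{-2}\le4N^{-3/2}$. ∎

**Proof of Lemma 5.** By (4) and Lemma 4,

$$|r_a-a|\le\frac{4n}{\pi N^{3/2}}\le\frac1{4\sqrt N}.$$

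To compute $R/N$, we may assume that $u$ and $U_0$ are given. We run through $k=0,\dots,T-1$ and maintain four matrices: $U_k$, $U_k^N$, a window matrix $F_k$, and a Krylov matrix $K_k$. The first two advance by squaring, and $U_0^N$ takes $\log_2N$ squarings.

*The window matrix.* Set $F_0=uu^*$ and

$$F_{k+1}=\tfrac12F_k+\tfrac14(U_kF_kU_k^*+U_k^*F_kU_k).$$

This update multiplies entry $(a,b)$ by $\cos^2(2^{k-1}x_{ab})$. Hence $\|F_k\|\le1$ and

$$[F_k]_{ab}=w_k(x_{ab})/n.\tag{7}$$

*The Krylov matrix.* Set

$$K_k=N^{-1/2}\big[u,\ U_ku,\ \dots,\ U_k^{N-1}u\big],$$

with columns indexed from $0$. Its Frobenius norm is $1$. To build $K_0$, start from $K=N^{-1/2}ue_0^\top$. For $j=0,\dots,\log_2N-1$, set $K\leftarrow K+U_jKS^{2^j}$, where the fixed matrix $S$ shifts columns one place to the right. To advance $k$, use

$$K_{k+1}=K_k\sum_{q<N/2}e_{2q}e_q^\top+U_k^NK_k\sum_{q<N/2}e_{2q}e_{N/2+q}^\top .$$

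Both sums are fixed matrices of norm $1$, so this takes $O(1)$ steps. With $C=\operatorname{diag}(c_0,\dots,c_{N-1})$,

$$[K_kCK_k^*]_{ab}=\frac1{nN}\sum_{q<N}c_q\exp(\mathrm iq2^kx_{ab}).\tag{8}$$

*Accumulation.* During the loop, form

$$G=\frac{\mathrm i}{2NT}(AF_0-F_0A)F_0+\sum_{k<T}\frac1TK_kCK_k^*F_k .$$

All partial sums have norm $O(1)$. The whole loop has $O(T+\log N)=O(\log(1/\gamma))$ steps and uses $O(1)$ registers.

Since $w_k$ is real and even, (7) and (8) give

$$\operatorname{Im}[K_kCK_k^*F_k]_{aa}=\frac1{n^2N}\sum_bp_N(2^kx_{ab})\,w_k(x_{ab}).$$

Also, $[(AF_0-F_0A)F_0]_{aa}=n^{-2}\sum_bx_{ab}$. Thus $\operatorname{Im}[G]_{aa}=(n^2NT)^{-1}\sum_b\varphi(x_{ab})$, and

$$\frac RN=\frac{n+1}{2N}I+\frac{n^2T}\pi\,\mathcal D\Big(\frac{G-G^*}{2\mathrm i}\Big).$$

The last term has norm $O(1)$, because $R/N$ does, and $n^2T\le\gamma^{-O(1)}$. So the final scaling is cheap. Lemmas 3(b) and 2(c) complete the proof. ∎

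### A.4 The Eigenvectors

**Proof of Lemma 6.** Since $\|2\pi R/N\|\le2$, Lemmas 3 and 5 let us assume that $u$ and $\Omega=\exp(2\pi\mathrm iR/N)$ are given. Let $\Delta$ be the fixed diagonal matrix with entries $e^{2\pi\mathrm ib/N}$, for $b=1,\dots,n$. Start with $X=u\mathbf 1^\top/\sqrt n$, so that $v_a^*Xe_b=1/n$ for all $a,b$.

A *sweep* performs the updates

$$X\leftarrow\tfrac12X+\tfrac14\big(\Omega^{2^k}X\Delta^{-2^k}+\Omega^{-2^k}X\Delta^{2^k}\big),\qquad k=0,\dots,\log_2N-1 .$$

Negative powers of $\Omega$ are adjoints of positive powers. A sweep therefore takes $O(\log N)$ steps, and it keeps $\|X\|\le1$. By (6), it multiplies $v_a^*Xe_b$ by $f(r_a-b)$, where

$$f(y)=w_{\log_2N}(2\pi y/N)=\frac{\sin^2(\pi y)}{N^2\sin^2(\pi y/N)},\qquad f(0)=1.$$

Let $y=r_a-b$, and note that $N\ge16$.

- If $b=a$, then $|y|\le1/16$, so $f(y)\ge(\sin(\pi y)/(\pi y))^2\ge1/2$.
- If $b\ne a$, then $15/16\le|y|\le N/2$, so $N|\sin(\pi y/N)|\ge2|y|\ge3/2$. Moreover $|\sin(\pi y)|\le\pi/(4\sqrt N)$. Hence $0\le f(y)\le1/(2N)$.

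Perform $m=\lceil\log(4n/\eta)/\log N\rceil$ sweeps, which take $O(\log(1/\eta))$ steps. The $a$-th entry of the row $v_a^*X$ is now at least $2^{-m}/n$. Every other entry is at most $N^{-m}$ times as large. The normalized row is thus within $2\sqrt nN^{-m}$ of $e_a^\top$, and

$$\|\sqrt n\,\mathcal N(X)-V\|\le2nN^{-m}\le\eta/2 .$$

Put $\gamma'=\min\{\eta/(2\sqrt n),\,2^{-m}/n\}$. Then $\eta^{O(1)}\le\gamma'\le\gamma$, so (3) also holds with $\gamma'$ in place of $\gamma$. By Lemma 3(c), we can compute $\mathcal N(X)$ within $\gamma'$ in $O(\log(1/\eta))$ steps. Multiplying by $\sqrt n$ gives $V$ within $\eta$. ∎

### A.5 Removing the Gap Assumption

We use the estimate of Minami (1996), in the form proved for arbitrary self-adjoint operators by Combes et al. (2009).

**Fact 1.** *Add to a fixed $n\times n$ Hermitian matrix a diagonal matrix with independent real entries, each with density at most $\rho$. The probability that an interval $J$ contains two or more eigenvalues of the sum is at most $\frac12(\pi\rho n|J|)^2$.*

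**Proof of Theorem 1.** We give a program for any Hermitian $H$ with $\|H\|\le1$. Set

$$A=\frac H2+\frac\epsilon8\operatorname{diag}(\xi),\qquad g=\frac\zeta{\sqrt n},\qquad\gamma=\frac{\epsilon^3}{2000n^2}.$$

Both $A$ and $g$ have norm at most $1$. We first verify (3).

Two eigenvalues of $A$ at distance less than $\gamma$ lie together in one of at most $3/\gamma$ intervals of the form $[j\gamma,(j+2)\gamma]$. By Fact 1 with $\rho=4/\epsilon$, this has probability at most $96\pi^2n^2\gamma/\epsilon^2\le\epsilon/2$.

Now fix $A$. Each $v_a$ has a coordinate $j$ of modulus at least $n^{-1/2}$. Given the other entries of $\zeta$, the event $|v_a^*g|<\gamma$ confines $\zeta_j$ to an interval of length at most $2n\gamma$. The probability that this happens for some $a$ is at most $n^2\gamma\le\epsilon/2$. So with probability at least $1-\epsilon$, condition (3) holds for a suitable choice of phases.

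Assume (3), and write $2A=V\Lambda V^*$. Apply Lemma 6 with $\eta=\gamma/20$ to obtain $\hat V$. If $H$ is real, then $V$ is real, and we keep only the real part of $\hat V$. Let $\hat\Lambda$ be the real part of the diagonal of $2\hat V^*A\hat V$. Since $\|2A\|\le5/4$,

$$\|\hat V^*\hat V-I\|\le3\eta,\qquad\|\hat\Lambda-\Lambda\|\le4\eta,\qquad\|H-\hat V\hat\Lambda\hat V^*\|\le\frac\epsilon4+9\eta\le\frac\epsilon2 .$$

Consecutive entries of $\Lambda$ differ by at least $2\gamma$, so the entries of $\hat\Lambda$ are increasing.

The program has $O(\log(n/\epsilon))$ steps, and its run is bounded. Take $H=BB^\top$ and apply Lemma 2(a) to obtain the Transformer.

Finally, rounding to $b$ bits leaves the selection matrices and the identity block exact. It perturbs each input and each step by at most $n^{O(1)}2^{-b}$. By Lemma 2(b), some $b=O(\log(n/\epsilon))$ makes the outputs change by at most $\eta$. This preserves all the conclusions. ∎

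## B Proofs for Section 4

Put $\epsilon_0=10^{-8}$. We will use the following observation twice. Suppose that $(\hat V,\hat\Lambda)$ is a $\delta$-diagonalization of $\mathcal L$, with $\|\mathcal L\|\le1$ and $\delta\le1/10$. Let $Q$ be the orthogonal polar factor of $\hat V$. Then $\|\hat V-Q\|\le\delta$ and $\|\hat\Lambda\|\le(1+\delta)/(1-\delta)\le2$, so

$$\|\mathcal L-Q\hat\Lambda Q^\top\|\le6\delta.\tag{9}$$

### B.1 The Graph

Take $m=\lfloor n/3\rfloor$ disjoint triangles and $n-3m$ further vertices. Connect these components by a tree, so that the graph has $n+m-1$ edges. Give the tree edges fixed resistances so large that their Laplacian has norm at most $\epsilon$.

Orient each triangle cyclically. Its three signed edge vectors have norm $\sqrt2$ and lie in a plane. In suitable orthonormal coordinates, their angles are $\theta_k=2\pi k/3$, for $k=0,1,2$. Given a complex parameter $z$ with $|z|\le1/2$, scale the $k$-th vector by

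$$\beta_k=\big(1+\operatorname{Re}(ze^{-2\mathrm i\theta_k})\big)/\sqrt6$$

to obtain a column of $B$. Thus $B$ is affine in $\operatorname{Re}z$ and $\operatorname{Im}z$. Write

$$\Sigma(z)=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{bmatrix}.$$

On its plane, the triangle has Laplacian

$$\sum_k\beta_k^2\big(I+\Sigma(e^{2\mathrm i\theta_k})\big)=\tfrac12\Big[\big(1+\tfrac12|z|^2\big)I+\Sigma\big(z+\tfrac14\bar z^2\big)\Big].$$

This is within $\frac38|z|^2$ of $\frac12(I+\Sigma(z))$. The latter matrix has eigenvalues $(1\pm|z|)/2$, and its top eigenvector has angle $\frac12\arg z$.

Give triangle $j$ the parameter $z_j$. Let $\mathcal L^\circ$ act as $\frac12(I+\Sigma(z_j))$ on the $j$-th plane, and as zero on the orthogonal complement of these planes. Then

$$\|\mathcal L-\mathcal L^\circ\|\le\epsilon+\tfrac38\max_j|z_j|^2.\tag{10}$$

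In particular, $\|\mathcal L\|\le1$.

### B.2 Dependence on $n$

Take $z_j=\rho e^{\mathrm it_j}$, where $\rho=1/100$ and $t$ is uniform on the torus $(\mathbb R/2\pi\mathbb Z)^m$. Let $\mathcal E(t)$ be the symmetric $2n\times2n$ block diagonal matrix with blocks $\hat V^\top\hat V-I$ and $\mathcal L-\hat V\hat\Lambda\hat V^\top$. Call $t$ *good* if $\|\mathcal E(t)\|\le\epsilon_0$. By averaging, we can fix the randomness of the map so that at least half of the torus is good. In both cases of the theorem, the resulting map is continuous.

A *coordinate circle* is obtained by varying one $t_j$ and fixing the others.

**Claim.** *Every coordinate circle contains a point with $\|\mathcal E(t)\|>2\epsilon_0$.*

*Proof.* Suppose not. On that circle, (9) and (10) give $\|\mathcal L^\circ-Q\hat\Lambda Q^\top\|<\rho/2$. The matrix $\mathcal L^\circ$ has $m$ eigenvalues equal to $(1+\rho)/2$, and the rest are at most $(1-\rho)/2$. By Weyl's inequality, exactly $m$ diagonal entries of $\hat\Lambda$ exceed $1/2$, and none equals $1/2$. By continuity, their positions are constant along the circle. Let $Q_+$ consist of the corresponding columns of $Q$.

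Let $P(t)$ be the $n\times m$ matrix whose $j$-th column is the unit vector at angle $t_j/2$ in the $j$-th plane. Its columns span the top eigenspace of $\mathcal L^\circ$.

A unit vector $v$ in the range of $Q_+$ has $v^\top Q\hat\Lambda Q^\top v>1/2$. If also $P^\top v=0$, then $v^\top\mathcal L^\circ v\le(1-\rho)/2$, which contradicts the norm bound above. Hence $\det(P^\top Q_+)$ never vanishes.

When $t_j$ increases by $2\pi$, the matrix $Q_+$ returns to its initial value, while exactly one column of $P$ changes sign. So the determinant changes sign, a contradiction. ∎

Now let $\chi$ be any Lipschitz function on the torus that equals $1$ at good points and equals $2$ wherever $\|\mathcal E\|>2\epsilon_0$. In each coordinate direction, at least half of the circles contain a good point. By the claim, $\chi$ has total variation at least $2$ on each of these circles. Therefore

$$\mathbb E_t\|\nabla\chi\|_1\ge\frac m{2\pi}.\tag{11}$$

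*Polynomial maps.* Let $k=\lceil\log_4(4n)\rceil$, and define

$$\psi=\frac1{2n}\operatorname{tr}\big((\mathcal E/\epsilon_0)^{2k}\big),\qquad\chi=\min\{2,\max\{1,\psi\}\}.$$

At good points $\psi\le1$. Where $\|\mathcal E\|>2\epsilon_0$, we have $\psi\ge4^k/(2n)\ge2$. So (11) applies.

Fix $t$ and a sign vector $\sigma\in\{\pm1\}^m$. Along the closed curve $s\mapsto t+s\sigma$, the entries of $B$ are trigonometric polynomials of degree at most $1$. Hence $\psi$ is a trigonometric polynomial of degree at most $6kD$. It has at most $12kD$ arcs of monotonicity, and $\chi$ varies by at most $1$ on each arc. Averaging over $t$ gives

$$\mathbb E_t|\langle\sigma,\nabla\chi\rangle|\le\frac{12kD}{2\pi}.$$

For uniformly random $\sigma$, Khintchine's inequality gives

$$\mathbb E_\sigma|\langle\sigma,y\rangle|\ge\frac{\|y\|_2}{\sqrt2}\ge\frac{\|y\|_1}{\sqrt{2m}}.$$

Combining these bounds with (11) yields $12kD\ge\sqrt{m/2}$. Thus $D\ge c\sqrt n/\log n$.

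*Lipschitz maps.* Take $\chi=\min\{2,\max\{1,\|\mathcal E\|/\epsilon_0\}\}$. The triangles are disjoint, so $\|B(t)-B(t')\|=O(\|t-t'\|_\infty)$. Wherever $\|\mathcal E\|<3\epsilon_0$, both outputs have norm at most $2$. Hence $\chi$ is $O(\kappa)$-Lipschitz for the $\ell_\infty$ norm, and $\|\nabla\chi\|_1=O(\kappa)$ almost everywhere. By (11), $\kappa\ge cn$.

### B.3 Dependence on $\epsilon$

We use a classical estimate of Beurling (1933).

**Fact 2.** *Let $p$ be a polynomial, and let $M(r)=\max_{|z|=r}|p(z)|$. Let $0<r<r'$ and $0<\mu<M(r)$. If $|p|\le\mu$ on a measurable set $S\subseteq[r,r']$, then*

$$\log\frac{M(r')}\mu\ \ge\ c_0\exp\Big(\frac12\int_S\frac{ds}s\Big)\log\frac{M(r)}\mu ,$$

*where $c_0>0$ is an absolute constant.*

Set $y=10^4\epsilon$ and $r=100y\le1/100$. Give the first triangle the parameter $y+\mathrm is$, with $s\in[0,1/4]$, and give all other triangles the parameter $0$. Let $S$ be the set of $s$ at which the map succeeds. Consider three events:

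1. $S$ contains both $0$ and $y$.
2. $S$ contains at least half of $[0,1/4]$ in Lebesgue measure.
3. $S$ contains at least half of $[r,1/4]$ in the measure $ds/s$.

Each fails with probability at most $1/5$, by the union bound or by Markov's inequality. Fix the randomness so that all three hold.

At $s=0$ and at $s=y$, bounds (9) and (10) give $\|\mathcal L^\circ-Q\hat\Lambda Q^\top\|\le8\epsilon$. At both points, the top eigenvalue of $\mathcal L^\circ$ is separated from the rest by at least $y/2$. By the Davis–Kahan theorem, some column of $Q$ makes an angle with the top eigenline whose sine is at most $32\epsilon/y$. That angle is less than $0.004$.

The top eigenline lies in the first plane. It has angle $0$ at $s=0$ and angle $\pi/8$ at $s=y$. Let $v$ be the unit vector at angle $0$, let $j$ index the column close to $\pm v$ at $s=0$, and put

$$p(s)=v^\top\hat V(s)e_j .$$

Then $|p(0)|\ge0.99$. At $s=y$, one column of $Q$ has inner product with $v$ of modulus at most $\cos(\pi/8-0.004)$. For all other columns, the modulus is at most $\sin(\pi/8+0.004)$. So $|p(y)|\le0.93$, and

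$$|p(y)-p(0)|\ge1/20.\tag{12}$$

*Lipschitz maps.* The two incidence matrices differ by $O(\epsilon)$, so (12) gives $\kappa\ge c/\epsilon$.

*Polynomial maps.* Here $p$ has degree at most $D$, and $|p|\le2$ on $S$. By the second event and the Remez inequality, $|p|\le e^{O(D)}$ on $[0,1/4]$. Bernstein's bound on the growth of a polynomial away from an interval then gives $M(1/4)\le e^{O(D)}$.

We also have $M(r)>4$. Otherwise, Cauchy's estimates would give $|p(y)-p(0)|\le4\sum_{k\ge1}100^{-k}<1/20$, contrary to (12).

Apply Fact 2 to $S\cap[r,1/4]$, with $\mu=2$ and $r'=1/4$. By the third event,

$$O(D)\ \ge\ \log\frac{M(1/4)}2\ \ge\ c_0(4r)^{-1/4}\log2 .$$

Since $r=10^6\epsilon$, we conclude that $D\ge c\epsilon^{-1/4}$. Together with Appendix B.2, this proves Theorem 7. ∎

## C Proofs for Section 5

**Proof of Corollary 8.** Append a zero row to $Y=Z^\top$ for the extra token. Add the constant block

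$$J=\begin{bmatrix}I\\-\mathbf 1^\top\end{bmatrix}.$$

Let $\Pi=I-\mathbf 1\mathbf 1^\top/(n+1)$, so that $\Pi J=J$. Let $S$ be a score matrix with entries of size $n^{O(1)}$. For small $\tau$, Taylor expansion of the row-wise softmax gives

$$\frac{n+1}{2\tau}\big(\operatorname{softmax}(\tau S)-\operatorname{softmax}(-\tau S)\big)=S\Pi+O(\tau n^{O(1)}).$$

Two heads therefore compute $X_1X_2^\top\Pi X_3$, up to an error $O(\tau n^{O(1)})$.

Suppose that all blocks other than $J$ have zero last row. On the first $n$ rows, the choice $X_2=J$ gives the product $X_1X_3$, and the choice $X_3=J$ gives $X_1X_2^\top$. These two operations cover every use of attention in Lemma 2(a). The last row of the result is exactly zero, because both heads have zero scores in that row.

By Lemma 2(b), a choice $\tau=(\epsilon/n)^{O(1)}$ changes the outputs in the proof of Theorem 1 by at most $\eta$. ∎

**Proof of Corollary 9.** The program in the proof of Theorem 1 applies to every Hermitian $H$. As in Lemma 2(a), each of its steps consists of $O(1)$ operations on real $n\times n$ blocks. Perform each operation exactly on fixed-point numbers, and then round to $O(\log(n/\epsilon))$ bits. Truncate $H$, the fixed matrices, and the $2n$ random numbers to the same precision. Lemma 2(b) bounds the resulting error, which proves the first statement.

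For $O(\log n)$-bit entries, a matrix product has Boolean circuits of depth $O(\log n)$ and size $O(n^{\omega''})$, for every fixed $\omega''>\omega$. These are the standard circuits that run a recursive bilinear algorithm over the integers with carry-save additions. Choose $\omega<\omega''<\omega'$ and compose $O(\log n)$ such circuits, together with the circuits for sums and rounding. The result has depth $O(\log^2n)$ and size $O(n^{\omega'})$. ∎
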